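# CLOSEDNESS AND CONVEX DUALITY IN MEAN-VARIANCE HEDGING UNDER A CONSTRAINED LAW OF ONE PRICE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mean-variance hedging for a locally square-integrable semimartingale when positions must lie in a predictable closed convex set. Earlier closedness theorems in this setting place assumptions on the unconstrained market. We replace these by one inequality that involves only constrained strategies. Suppose that the projection of the constraints on the predictable range of the price process is closed. If the inequality holds with finite random coefficients, the terminal gains of admissible strategies form a closed subset of $L^2$. If its slope is constant and its intercept is square-integrable, the same is true for square-integrable strategies. In both cases we obtain optimal hedges and convex duality, without a structure condition or a martingale measure. For square-integrable strategies, our conditions are also necessary under two further assumptions: terminal gains determine gains processes, and unlimited positions are allowed in one continuous, nowhere constant portfolio that has an equivalent local martingale measure.

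*Keywords:* Mean-variance hedging; convex constraints; law of one price; reverse Hölder inequality; convex duality

*2020 Mathematics Subject Classification:* 60H05; 60G48; 91G10; 93E20

## 1. Introduction

An investor who cannot replicate a claim may instead minimise the second moment of the hedging error. Whether the minimum is attained depends on the closedness of a set of stochastic integrals. Position limits and short-sale bans ought to help here, because they can stop the investor from exploiting a badly behaved market. This paper proves closedness theorems that take this effect into account.

To be specific, let $S$ be a locally square-integrable semimartingale and $G(\vartheta)=\int\vartheta\,dS$. Given $x\in\mathbb R$ and $H\in L^2$, the task is to

$$\text{minimise } \mathrm E[(x+G_T(\vartheta)-H)^2] \tag{1.1}$$

over strategies with values in a predictable closed convex set $C(\omega,t)$. Czichowsky and Schweizer [6] use the class $\Theta(C)$ of such strategies with $G(\vartheta)\in\mathcal H^2$. They assume that $S$ is an $\mathcal E$-local martingale for a regular $\mathcal E$ satisfying the reverse Hölder inequality $R_2(\mathrm P)$. They then prove that $G_T(\Theta(C))$ is closed exactly when the projection $\Pi C$ of $C$ on the predictable range of $S$ is closed. In [7] they remove $R_2(\mathrm P)$ by passing to a larger class $\overline\Theta(C)$ of admissible strategies. The remaining hypothesis still implies the law of one price for the unconstrained market, in the sense of Černý and Czichowsky [2].

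After a translation we may take $0\in C$. Our hypothesis is that

$$|x|\le\kappa\,\mathrm E\big[(x+G_T(\vartheta)-G_t(\vartheta))^2\,\big|\,\mathcal F_t\big]^{1/2}+\zeta\quad\text{a.s., for all }x\in\mathbb R,\ t\in[0,T],\ \vartheta\in\Theta(C). \tag{1.2}$$

We speak of condition (L) if $\kappa$ and $\zeta$ are finite random variables, and of condition (R) if $\kappa$ is constant and $\zeta\in L^2$. The results are as follows.

- If $\Pi C$ is closed, then (L) implies that $G_T(\overline\Theta(C))$ is closed, and (R) implies that $G_T(\Theta(C))$ is closed (Theorem 3.1). Existence and duality follow under the same assumptions (Theorems 4.1 and 5.1).
- Under the two further assumptions named in the abstract, $G_T(\Theta(C))$ is closed *if and only if* $\Pi C$ is closed and (R) holds (Theorem 3.2). Neither of the two assumptions can be omitted.

The hypothesis of [6] implies (R) for every $C$, and that of [7] implies (L) for every $C$. Both implications are strict. Our conditions can hold when a riskless profit is available, even when a limited amount of it is available within the constraints. There is then no pricing density with which to recover a gains process from its terminal value, as is done in [4], [6] and [7]. Our proofs use only the fact that constrained strategies can be scaled down and pasted together.

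Section 2 sets up the model and interprets (1.2). Section 3 proves the closedness theorem and its converse and gives examples. Section 4 deduces the existence of optimal hedges. Section 5 treats duality and ends with a discussion of related work.

## 2. Formulation of the problem

We work on $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathrm P)$ under the usual conditions, with $\mathcal F=\mathcal F_T$. Standard facts of stochastic calculus are used as in [16]. Stopping times take values in $[0,T]$, except for hitting times, where $\inf\varnothing=\infty$. We write

$$\|f\|=\mathrm E[f^2]^{1/2},\qquad \|f\|_\tau=\mathrm E[f^2\mid\mathcal F_\tau]^{1/2},\qquad Y^*=\sup_{t\le T}|Y_t|.$$

The Banach space $\mathcal H^2$ consists of the special semimartingales $Y=Y_0+M^Y+A^Y$ with

$$\|Y\|_{\mathcal H^2}:=\|Y_0\|+\big\|[M^Y]_T^{1/2}\big\|+\Big\|\int_0^T|dA^Y|\Big\|<\infty .$$

On this space, $\|Y^*\|\le2\|Y\|_{\mathcal H^2}$ and $\mathrm E[M^Y]_T\le \mathrm E[Y]_T$.

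The semimartingales null at $0$ form a complete metrisable vector space $\mathcal S$ under the semimartingale topology [10]. It is given by $\sup_h\mathrm E[1\wedge(\int h\,dY)^*]$, where $h$ runs over the predictable processes with $|h|\le1$. *Forward convex combinations* of a sequence $(z_n)$ are elements $\bar z_n\in\operatorname{conv}(z_n,z_{n+1},\dots)$.

The price process $S=S_0+M+A$ is $\mathbb R^d$-valued and in $\mathcal H^2_{\rm loc}$. Choose a predictable increasing process $B$ with $B_0=0$ and $B_T\le1$ such that $\langle M\rangle=\int c\,dB$ and $A=\int a\,dB$, and put $\mathrm P_B=\mathrm P\otimes B$. Let $\Theta$ be the set of $S$-integrable $\vartheta$ with $G(\vartheta)\in\mathcal H^2$. We abbreviate $G_{\tau,\sigma}(\vartheta)=G_\sigma(\vartheta)-G_\tau(\vartheta)$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ with kernel $\{\theta:c\theta=0,\ a^\top\theta=0\}$. This is the projection on the predictable range of $S$. Two strategies have the same gains process exactly when their projections agree $\mathrm P_B$-a.e.

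Throughout, $C$ is a predictable correspondence with closed convex values, and $\Theta(C)\ne\varnothing$ is the set of $C$-valued elements of $\Theta$. We use Castaing representations and measurable selection as in [6, Propositions 2.2–2.4]. The phrase "$\Pi C$ is closed" is always meant $\mathrm P_B$-a.e.

Following [3] and [7], a $C$-valued $S$-integrable $\vartheta$ is *admissible*, written $\vartheta\in\overline\Theta(C)$, if there are $\vartheta^n\in\Theta(C)$ with $G_T(\vartheta^n)\to G_T(\vartheta)$ in $L^2$ and $G_\tau(\vartheta^n)\to G_\tau(\vartheta)$ in probability for every stopping time $\tau$.

Replacing $C$ by $C-\varphi$ for some $\varphi\in\Theta(C)$ only translates these sets of strategies and their gains. **We therefore assume that $0\in C$.** For a general $C$, our hypotheses refer to such a translate. The set $\Theta(C)$ is now stable under finite sums $\sum_jk^j\psi^j$ with predictable weights $k^j\ge0$ satisfying $\sum_jk^j\le1$.

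We need two known results.

**Proposition 2.1.** *Let $C'$ be a predictable correspondence with closed, not necessarily convex, values and $\Theta(C')\neq\varnothing$.*

(a) *If $\Pi C'$ is closed, the integrals of $C'$-valued $S$-integrable processes form a closed subset of $\mathcal S$.*

(b) *Otherwise there is $\bar\vartheta\in\Theta$ such that $G(\bar\vartheta)$ lies in the $\mathcal H^2$-closure of $G(\Theta(C'))$ but not in $G(\Theta(C'))$.*

*Proof.* Part (a) is [5, Theorem 4.5]. Part (b) is the construction, based on [5, Lemma 4.4], in the proof of [6, Theorem 3.1]. That construction uses only $S\in\mathcal H^2_{\rm loc}$. ∎

**Lemma 2.1.** *For a square-integrable martingale $Z$, put $b^Z=Z_-a+d\langle M,Z\rangle/dB$. Then $ZG(\vartheta)-\int\vartheta^\top b^Z\,dB$ is a martingale for every $\vartheta\in\Theta$.*

*Proof.* As in [6, Lemma 5.3], the product rule and Yoeurp's lemma show that it is a local martingale. Its supremum is integrable by the Doob and Kunita–Watanabe inequalities. ∎

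**Definition 2.1.** The pair $(S,C)$ satisfies **(L)** if (1.2) holds for some finite random variables $\kappa\ge1$ and $\zeta\ge0$. It satisfies **(R)** if $\kappa$ can be chosen constant and $\zeta\in L^2$.

For a stopping time $\tau$ and $\xi\in L^2(\mathcal F_\tau)$, define

$$w_\tau(\xi)=\operatorname*{ess\,inf}_{\vartheta\in\Theta(C)}\|\xi+G_{\tau,T}(\vartheta)\|_\tau .$$

**Lemma 2.2.** *Let $\tau\le\sigma$ be stopping times, $\xi,\xi'\in L^2(\mathcal F_\tau)$, $\lambda\in[0,1]$ and $\vartheta\in\Theta(C)$.*

(a) *$w_\tau(\xi'+\lambda\xi)\le|\xi'|+\lambda w_\tau(\xi)$. In particular, $w_\tau(\xi)\le|\xi|$ and $|w_\tau(\xi)-w_\tau(\xi')|\le|\xi-\xi'|$.*

(b) *$\|w_\tau(\xi)\|=\inf_{\psi\in\Theta(C)}\|\xi+G_{\tau,T}(\psi)\|$ and $w_\tau(\xi)\le\|w_\sigma(\xi+G_{\tau,\sigma}(\vartheta))\|_\tau$.*

(c) *If (1.2) holds, then $|\xi|\le\kappa w_\tau(\xi)+\zeta$.*

*Proof.* For (a), multiply strategies by $\lambda$ and use the triangle inequality.

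Strategies can be pasted after $\tau$ along $\mathcal F_\tau$-sets, so the family defining $w_\tau(\xi)$ is directed downwards. It therefore contains a sequence decreasing to $w_\tau(\xi)$, which gives the equality in (b). For the inequality, follow $\vartheta$ up to $\sigma$ and continue with such a minimising sequence for time $\sigma$.

For fixed $\vartheta$, the expression $\|x+G_{t,T}(\vartheta)\|_t^2$ is a polynomial in $x$ whose coefficients have right-continuous versions. Outside one null set, (1.2) thus holds for all $(t,x)$. Insert $(\tau,\xi)$ and pass to the limit along a minimising sequence to get (c). ∎

The next result explains why we regard (L) as a constrained law of one price. It says that the zero claim cannot be replicated, even approximately, from unboundedly large initial capital of either sign.

**Proposition 2.2.** *The following are equivalent.*

(i) *Condition (L) holds.*

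(ii) *Whenever $\xi_n\in L^2(\mathcal F_{\tau_n})$ and $\vartheta^n\in\Theta(C)$ are such that $\xi_n+G_{\tau_n,T}(\vartheta^n)$ is bounded in $L^2$, the sequence $(\xi_n)$ is bounded in probability.*

(iii) *The same conclusion holds whenever $\xi_n+G_{\tau_n,T}(\vartheta^n)\to0$ in $L^2$.*

*If (L) fails, there are $\alpha>0$ and $s\in\{-1,1\}$ with the following property. For each $n\in\mathbb N$ there are a stopping time $\tau$, a set $\Gamma\in\mathcal F_\tau$ and $\vartheta\in\Theta(C)$ with*

$$\Gamma\subseteq\{\tau<T\},\qquad \mathrm P[\Gamma]\ge\alpha,\qquad\|sn1_\Gamma+G_{\tau,T}(\vartheta)\|\le1/n. \tag{2.1}$$

*Proof.* Lemma 2.2(c) gives (i)⇒(ii), and (ii)⇒(iii) is trivial. Since (2.1) contradicts (iii), it remains to prove the last assertion. For $s=\pm1$, put

$$\kappa^s=\operatorname*{ess\,sup}_{x>0,\ t,\ \vartheta}\ \frac{x}{1+\|sx+G_{t,T}(\vartheta)\|_t}.$$

If both variables are finite, (L) holds. So $\mathrm P[\kappa^s=\infty]>\alpha>0$ for some $s$ and $\alpha$.

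Given $n$, there are finitely many triples $(x_i,t_i,\vartheta^i)$ with $x_i>n^2$ and $t_1\le t_2\le\dots<T$ such that, with probability at least $\alpha$, one of the corresponding ratios exceeds $n^2$. Let $\Gamma_i\in\mathcal F_{t_i}$ be the event that $i$ is the first such index, and let $\Gamma=\bigcup_i\Gamma_i$. Put $\tau=t_i$ on $\Gamma_i$ and $\tau=T$ off $\Gamma$. Then $\vartheta=\sum_i(n/x_i)\vartheta^i1_{\Gamma_i\times(t_i,T]}$ satisfies (2.1). ∎

**Remark 2.1.** (a) If $C$ is a cone, scaling shows that we may take $\zeta=0$. In terms of the opportunity processes $L^\pm_t=w_t(\pm1)^2$ of [7], condition (L) then asks for a strictly positive random lower bound, and (R) for a positive constant one. For $C=\mathbb R^d$, condition (L) is therefore the law of one price of [2]; see [2, Theorem 3.2(v)]. Both conditions pass to smaller constraint sets.

(b) The hypothesis of [6] provides a local martingale $N$ with $A=-\langle M,N\rangle$ such that each $Z=\mathcal E(N-N^t)$ is a square-integrable martingale with $\|Z_T\|_t\le\kappa$, for a constant $\kappa$ [6, Propositions 3.1 and 3.3]. Then $b^Z=0$ after $t$, so that $x=\mathrm E[Z_T(x+G_{t,T}(\vartheta))\mid\mathcal F_t]$ for all $\vartheta\in\Theta$. Hence $(S,\mathbb R^d)$ satisfies (R).

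Similarly, an equivalent local martingale measure with square-integrable density process $Z$ gives (L) for $(S,\mathbb R^d)$, with $\kappa=\sup_t\|Z_T\|_t/Z_t$.

## 3. The closedness of $G_T(\overline\Theta(C))$ and $G_T(\Theta(C))$

We begin with a device that lets a strategy collect a prescribed amount of drift.

**Lemma 3.1.** *Let $Y\in\mathcal H^2$ have the canonical decomposition $Y=N+D$ with $N_0=D_0=0$ and $D$ increasing. For $0<\mu<\nu$, define the $[0,1]$-valued predictable process*

$$k=\int_0^11_{[\mu,\nu)}(D_-+u\Delta D)\,du .$$

*Then $\int_0^Tk\,dD=(D_T-\mu)^+\wedge(\nu-\mu)$. For each $\eta>0$ there are a stopping time $\tau$ and $F\in\mathcal F_\tau$ such that $F\supseteq\{D_T\ge\mu\}$, $k=0$ on $[\![0,\tau]\!]$, and*

$$\Big\|\int_0^Tk\,dY-(\nu-\mu)1_F\Big\|\le(\nu-\mu)\,\mathrm P[\mu\le D_T<\nu]^{1/2}+\mathrm E\Big[\int_0^Tk\,d\langle N\rangle\Big]^{1/2}+\eta. \tag{3.1}$$

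*Proof.* The change of variables formula for increasing functions gives $\int_0^Tk\,dD=\int_0^{D_T}1_{[\mu,\nu)}(y)\,dy$. Since $k^2\le k$, inequality (3.1) follows with $\eta=0$ and with $\{D_T\ge\mu\}$ in place of $F$.

Extend the filtration and $D$ constantly beyond $T$. The time $\inf\{t:D_t\ge\mu\}$ is strictly positive and predictable. If $(\varrho_i)$ announces it, the sets $\{\varrho_i\le T\}$ decrease to $\{D_T\ge\mu\}$. Take $\tau=\varrho_i\wedge T$ and $F=\{\varrho_i\le T\}$ for large $i$. ∎

**Proposition 3.1.** *Condition (L) implies the following property.*

**(K)** *Every sequence $(\vartheta^n)$ in $\Theta(C)$ with $\sup_n\|G_T(\vartheta^n)\|<\infty$ has forward convex combinations whose gains processes converge in $\mathcal S$.*

*Proof. Step 1: reduction to bounded processes.* By Mazur's lemma, after passing to forward convex combinations and a subsequence, we may assume that $\sum_n\|G_T(\vartheta^{n+1})-G_T(\vartheta^n)\|<\infty$. Then $\Xi:=\sup_n|G_T(\vartheta^n)|$ is in $L^2$.

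Let $\mathcal K=\{\psi^1=0,\psi^2,\dots\}$ be the set of convex combinations of $0,\vartheta^1,\vartheta^2,\dots$ with rational weights. By Lemma 2.2(c) and right continuity,

$$\sup_{\psi\in\mathcal K}G(\psi)^*\le\kappa\sup_t\|\Xi\|_t+\zeta<\infty\quad\text{a.s.}$$

So the stopping times $\sigma_m=\inf_{\psi\in\mathcal K}\inf\{t:|G_t(\psi)|>m\}$ satisfy $\mathrm P[\sigma_m\le T]\to0$.

Fix $m$, write $\sigma=\sigma_m$, and let $\tilde S=S^\sigma-\Delta S_\sigma1_{[\![\sigma,T]\!]}$, with $\Delta S_0=0$. Then $\tilde G(\psi):=\int\psi\,d\tilde S$ is $G(\psi)$ stopped strictly before $\sigma$. Removing one square-integrable jump preserves membership of $\mathcal H^2$. Hence $\tilde S\in\mathcal H^2_{\rm loc}$, and for $\psi\in\mathcal K$ we have $\tilde G(\psi)\in\mathcal H^2$ and $|\tilde G(\psi)|\le m$. Let $\tilde a,\tilde c,\tilde B$ be the analogues of $a,c,B$ for $\tilde S$.

*Step 2: a substitute for the structure condition.* For $s=\pm1$, put

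$$\rho^s=\sup_{\psi\in\mathcal K}\big(s\,\tilde a^\top\psi-\psi^\top\tilde c\,\psi\big)\ge0 .$$

We claim that $\int_0^T\rho^s\,d\tilde B<\infty$ a.s. Suppose that this integral is infinite with probability greater than $\alpha>0$, and fix $n$.

Let $\varphi=\sum_{j\le J}1_{E_j}\psi^j$, with a predictable partition $(E_j)$, attain the maximum over $\psi^1,\dots,\psi^J$. In the canonical decomposition $s\tilde G(\varphi)=N+D$, the process $D$ is increasing and $d\langle N\rangle\le dD$. By monotone convergence, $\mathrm P[D_T\ge n^4]\ge\alpha$ for large $J$.

One of the intervals $[\mu,\nu)=[in^2,(i+1)n^2)$, $1\le i\le n^2$, contains $D_T$ with probability at most $n^{-2}$. Apply Lemma 3.1 to it with $\eta=n$. Since $\int_0^Tk\,d\langle N\rangle\le n^2$, we get

$$\|\tilde G_T(k\varphi/n)-sn1_F\|\le3,\qquad\mathrm P[F]\ge\alpha .$$

To return to the original market, we freeze the weights $k^j=k1_{E_j}/n$ at $\sigma$. The strategy $\vartheta=\sum_jk^j_{\cdot\wedge\sigma}\psi^j$ is in $\Theta(C)$ and vanishes on $[\![0,\tau]\!]$. Moreover,

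$$G_T(\vartheta)-\tilde G_T(k\varphi/n)=1_{\{\sigma\le T\}}\sum_jk^j_\sigma\big(G_T(\psi^j)-G_{\sigma-}(\psi^j)\big),$$

which is at most $\Xi+m$ in modulus. Thus $\|G_{\tau,T}(\vartheta)-sn1_F\|\le3+\|\Xi\|+m$. As $n$ is arbitrary, this contradicts Proposition 2.2(ii) and proves the claim.

*Step 3: bounds in a Hilbert space.* Let $\rho=\rho^{+1}\vee\rho^{-1}$. The process $\int\rho\,d\tilde B$ is finite, predictable and right-continuous, hence locally bounded. Choose a stopping time $\varrho_m$ and a constant $l_m$ with $\int_0^{\varrho_m}\rho\,d\tilde B\le l_m$ and $\mathrm P[\varrho_m<T]\le1/m$.

Let $\psi\in\mathcal K$ and $q=\psi^\top\tilde c\,\psi$. Since $\varepsilon\psi\in\mathcal K$ for rational $\varepsilon\in(0,1]$, we have

$$|\tilde a^\top\psi|\le\varepsilon q+\rho/\varepsilon\qquad\text{for all }\varepsilon\in(0,1]. \tag{3.2}$$

Put $I=\mathrm E\int_0^{\varrho_m}q\,d\tilde B<\infty$. Integration by parts for $\tilde G(\psi)^2$ gives

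$$I\le\mathrm E[\tilde G(\psi)]_{\varrho_m}\le m^2+2m(\varepsilon I+l_m/\varepsilon).$$

With $\varepsilon=1/(4m)$, we obtain $I\le2m^2+16m^2l_m$.

Next, (3.2) shows that $\tilde a^\top\psi=0$ on $\{\rho=0\}$. On $\{0<\rho<\infty\}$, the choice $\varepsilon=(\rho/(\rho+q))^{1/2}$ gives $(\tilde a^\top\psi)^2/\rho\le4(\rho+q)$. With $0/0=0$, the formula

$$\Lambda_m\psi=\big(\tilde c^{1/2}\psi,\ \tilde a^\top\psi/\sqrt\rho\big)1_{[\![0,\varrho_m]\!]}$$

therefore defines a linear map from $\operatorname{span}\mathcal K$ to $L^2(\mathrm P\otimes\tilde B;\mathbb R^{d+1})$ which is bounded on $\mathcal K$. By the Cauchy–Schwarz inequality,

$$\|\tilde G(\psi)^{\varrho_m}\|_{\mathcal H^2}\le(1+\sqrt{l_m})\,\|\Lambda_m\psi\|_{L^2(\mathrm P\otimes\tilde B)}\qquad\text{for }\psi\in\operatorname{span}\mathcal K. \tag{3.3}$$

*Step 4: conclusion.* Choose $\beta_m>0$ such that the vectors $(\beta_m\Lambda_m\vartheta^n)_{m}$, $n\in\mathbb N$, are bounded in the Hilbert direct sum of the target spaces. Mazur's lemma gives forward convex combinations $\bar\vartheta^n$ such that $(\Lambda_m\bar\vartheta^n)_n$ is Cauchy for every $m$.

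On the event $\{\sigma_m=\infty,\ \varrho_m=T\}$, the processes $G(\psi)$ and $\tilde G(\psi)^{\varrho_m}$ coincide, and so do stochastic integrals with respect to them. The probability of this event tends to $1$. By (3.3), $(G(\bar\vartheta^n))$ is Cauchy in $\mathcal S$. ∎

Under (R) there is a quantitative estimate.

**Proposition 3.2.** *Assume (R). There is a constant $K$, depending only on $\kappa$, such that*

$$\|\xi+G(\vartheta)\|_{\mathcal H^2}\le K\big(\|\xi+G_T(\vartheta)\|+\|\zeta\|\big)\qquad\text{for all }\xi\in L^2(\mathcal F_0),\ \vartheta\in\Theta(C). \tag{3.4}$$

*Proof.* Put $X=\xi+G(\vartheta)$, $r=\|X_T\|+\|\zeta\|$ and $\varepsilon=1/(32\kappa^2)$. The constants $K_i$ below depend only on $\kappa$.

*Step 1: $\|X^*\|\le K_1r$.* Fix $\eta>0$ and define

$$\tau_0=\inf\{t:|X_t|>\eta\},\qquad\tau_{k+1}=\inf\{t>\tau_k:|X_t|>|X_{\tau_k}|/\varepsilon\}.$$

Let $x_k=|X_{\tau_k}|1_{\{\tau_k\le T\}}$. Then $x_k\le\varepsilon x_{k+1}$ on $\{\tau_{k+1}\le T\}$, and $X^*\le\eta\vee\max_kx_k/\varepsilon$. The geometric growth and $X^*\in L^2$ show that $\Sigma:=\sum_k\mathrm E[x_k^2]$ is finite.

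Write $\mathrm E_k$ for conditional expectation given $\mathcal F_{\tau_k\wedge T}$, and let $y_k=w_{\tau_k\wedge T}(X_{\tau_k\wedge T})$. By Lemma 2.2(b),

$$d_k:=\mathrm E_k[y_{k+1}^2]-y_k^2\ge0,\qquad\sum_k\mathrm E[d_k]\le\|X_T\|^2 .$$

Now use the scaled strategy $(1-\varepsilon)\vartheta$ between $\tau_k\wedge T$ and $\tau_{k+1}\wedge T$. It leads to the wealth $\varepsilon X_{\tau_k\wedge T}+(1-\varepsilon)X_{\tau_{k+1}\wedge T}$. Parts (a) and (b) of Lemma 2.2 give, on $\{\tau_k\le T\}$,

$$y_k^2\le\mathrm E_k\big[(\varepsilon x_k+(1-\varepsilon)y_{k+1})^2\big]\le\varepsilon^2x_k^2+2\varepsilon x_k\mathrm E_k[y_{k+1}]+(1-\varepsilon)(y_k^2+d_k).$$

Hence

$$y_k^21_{\{\tau_k\le T\}}\le\varepsilon x_k^2+\mathrm E_k[2x_ky_{k+1}]+d_k/\varepsilon. \tag{3.5}$$

We have $y_{k+1}\le x_{k+1}$ if $\tau_{k+1}\le T$, and $y_{k+1}\le|X_T|$ otherwise. Therefore

$$2x_ky_{k+1}\le2\varepsilon x_{k+1}^2+\varepsilon x_k^2+\varepsilon^{-1}X_T^21_{\{\tau_k\le T<\tau_{k+1}\}}.$$

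The events in the last term are disjoint. Summing (3.5) thus yields

$$\sum_k\mathrm E\big[y_k^21_{\{\tau_k\le T\}}\big]\le4\varepsilon\Sigma+2\|X_T\|^2/\varepsilon .$$

By Lemma 2.2(c), either $x_k\le2\kappa y_k$ or $x_k\le2\zeta$. By geometric growth, the terms of the second kind satisfy $\sum x_k^2\le8\zeta^2$. Thus

$$\Sigma\le16\kappa^2\varepsilon\,\Sigma+8\kappa^2\|X_T\|^2/\varepsilon+8\|\zeta\|^2 .$$

Since $16\kappa^2\varepsilon=\frac12$, the claim follows on letting $\eta\to0$.

*Step 2: the variation $V=\int_0^T|dA^X|$ satisfies $\|V\|\le K_2(\|M^X_T\|+\|\zeta\|)$.* For $s=\pm1$, let $\vartheta^s=\vartheta1_{\{sa^\top\vartheta>0\}}$. In the canonical decomposition $sG(\vartheta^s)=N+D$, the process $D$ is increasing and $\|N_T\|\le\|M_T^X\|$. The two variables $D_T$ add up to $V$, so it suffices to estimate each of them.

Let $\mu_j=(1+\varepsilon)^j$ for $j\in\mathbb Z$, and put $\Sigma'=\sum_j\mu_j^2\,\mathrm P[D_T\ge\mu_j]$. For $y\ge0$, the sum $\sum_j\mu_j^21_{\{\mu_j\le y\}}$ is comparable to $y^2$, with constants depending only on $\varepsilon$. So $\Sigma'$ is finite and comparable to $\|D_T\|^2$. Also,

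$$\sum_j\mu_j^2\,\mathrm P[\mu_j\le D_T<\mu_{j+1}]=\big(1-(1+\varepsilon)^{-2}\big)\Sigma'\le2\varepsilon\Sigma' .$$

Apply Lemma 3.1 to $[\mu_j,\mu_{j+1})$. Call the resulting process $k_j$, and let $U$ be the variable inside the norm in (3.1). Lemma 2.2(c), with capital $-s\varepsilon\mu_j1_F$ and strategy $k_j\vartheta^s$, gives $\varepsilon\mu_j1_F\le\kappa\|U\|_\tau+\zeta$. Hence

$$\varepsilon^2\mu_j^2\,\mathrm P[F]\le\varepsilon^2\mu_j^2\,\mathrm P[2\zeta>\varepsilon\mu_j]+4\kappa^2\|U\|^2 .$$

Inserting (3.1) and letting $\eta\to0$, we find

$$\mu_j^2\,\mathrm P[D_T\ge\mu_j]\le\mu_j^2\,\mathrm P[2\zeta>\varepsilon\mu_j]+8\kappa^2\mu_j^2\,\mathrm P[\mu_j\le D_T<\mu_{j+1}]+\frac{8\kappa^2}{\varepsilon^2}\mathrm E\int_0^Tk_j\,d\langle N\rangle .$$

As $\sum_jk_j\le1$, summation gives $\Sigma'\le K_3(\|\zeta\|^2+\|N_T\|^2)+\Sigma'/2$. This proves the claim.

*Step 3.* Integration by parts and the first two steps give

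$$\|M_T^X\|^2\le\mathrm E[G(\vartheta)]_T\le\|X_T\|^2+2\|X^*\|\,\|V\|\le r^2+2K_1K_2\,r\,(\|M^X_T\|+r).$$

So $\|M_T^X\|\le K_4r$. Together with Step 2 and $|\xi|\le X^*$, this proves (3.4). ∎

**Lemma 3.2.** *If $Y^n\to Y$ in $\mathcal S$ and $(Y^n)$ is bounded in $\mathcal H^2$, then $Y\in\mathcal H^2$.*

*Proof.* We have $[Y^n]_T\to[Y]_T$ and $\int_0^Th\,dY^n\to\int_0^Th\,dY$ in probability, for every predictable $h$ with $|h|\le1$. By Fatou's lemma, $[Y]_T\in L^1$ and $\int_0^Th\,dY\in L^2$. The first property makes $Y$ special with a square-integrable martingale part. For $h=dA^Y/|dA^Y|$, the second gives $\int_0^T|dA^Y|=\int_0^Th\,dY-\int_0^Th\,dM^Y\in L^2$. ∎

We come to the main result.

**Theorem 3.1.** *Let $S\in\mathcal H^2_{\rm loc}$, and let $C\ni0$ be a predictable correspondence with closed convex values such that $\Pi C$ is closed.*

(a) *If (L) holds, then $G_T(\overline\Theta(C))$ is the $L^2$-closure of $G_T(\Theta(C))$, and $\mathbb R+G_T(\overline\Theta(C))$ is closed in $L^2$ as well.*

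(b) *If (R) holds, then $G_T(\Theta(C))$ and $L^2(\mathcal B_0)+G_T(\Theta(C))$ are closed in $L^2$, for every $\sigma$-field $\mathcal B_0\subseteq\mathcal F_0$.*

*Proof.* (a) By definition, $G_T(\overline\Theta(C))$ lies in the closure. Conversely, let $G_T(\vartheta^n)\to H$ in $L^2$ with $\vartheta^n\in\Theta(C)$. By Propositions 3.1 and 2.1(a), there are forward convex combinations with $G(\bar\vartheta^n)\to G(\vartheta)$ in $\mathcal S$, for some $C$-valued $\vartheta$. Their terminal values still tend to $H$ in $L^2$. So $\vartheta\in\overline\Theta(C)$ and $G_T(\vartheta)=H$.

If $x_n+g_n$ converges, with $x_n\in\mathbb R$ and $g_n\in G_T(\overline\Theta(C))$, then $(x_n)$ is bounded by Proposition 2.2(ii). Passing to a convergent subsequence proves the second assertion.

(b) Let $\xi_n+G_T(\vartheta^n)\to H$, with $\xi_n\in L^2(\mathcal B_0)$ and $\vartheta^n\in\Theta(C)$. By (3.4), $(\xi_n)$ is bounded in $L^2$ and $(G(\vartheta^n))$ is bounded in $\mathcal H^2$. After taking forward convex combinations twice, we have $\xi_n\to\xi$ in $L^2(\mathcal B_0)$ and $G(\vartheta^n)\to G(\vartheta)$ in $\mathcal S$, for some $C$-valued $\vartheta$. Lemma 3.2 gives $\vartheta\in\Theta(C)$, and $H=\xi+G_T(\vartheta)$. The case $\xi_n=0$ gives the closedness of $G_T(\Theta(C))$. ∎

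Theorem 3.1 of [6] also allows nonconvex constraints. By Remark 2.1(b), it is contained in the case $C=\mathbb R^d$ of the next statement.

**Corollary 3.1.** *Suppose that $(S,\mathbb R^d)$ satisfies (L) and $(S,C)$ satisfies (R). Let $C'\subseteq C$ be a predictable correspondence with closed values and $\Theta(C')\ne\varnothing$. Then each of the sets $G_T(\Theta(C'))$ and $L^2(\mathcal B_0)+G_T(\Theta(C'))$ is closed if and only if $\Pi C'$ is closed.*

*Proof.* Since $\mathbb R^d$ is a cone, there is a finite random variable $\kappa$ with

$$|\xi+G_t(\vartheta)|\le\kappa\|\xi+G_T(\vartheta)\|_t\qquad\text{for all }\xi\in L^2(\mathcal F_0),\ \vartheta\in\Theta,\ t\le T. \tag{3.6}$$

So $\xi+G_T(\vartheta)$ determines $\xi$ and $G(\vartheta)$. Necessity now follows from Proposition 2.1(b).

By (3.6), the closure of $\{(G_T(\vartheta),G(\vartheta)):\vartheta\in\Theta\}$ in $L^2\times\mathcal S$ is the graph of a linear map. By Proposition 3.1, its domain is the closure of $G_T(\Theta)$. The closed graph theorem shows that this map is continuous.

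Let $\xi_n+G_T(\vartheta^n)\to H$, with $\xi_n\in L^2(\mathcal B_0)$ and $\vartheta^n\in\Theta(C')$. The sets $\Omega_k=\{\mathrm P[\kappa\le k\mid\mathcal F_0]>0\}$ increase to $\Omega$. On $\Omega_k$, inequality (3.6) holds at $t=0$ with the constant $k$. Hence $1_{\Omega_k}\xi_n$ and $G_T(1_{\Omega_k}\vartheta^n)$ converge in $L^2$ for every $k$. It follows that $\xi_n$ converges in probability and $G(\vartheta^n)$ converges in $\mathcal S$.

If $\Pi C'$ is closed, Proposition 2.1(a), (3.4) and Lemma 3.2 place the limits in $L^2(\mathcal B_0)$ and $G(\Theta(C'))$. Taking $\xi_n=0$ covers $G_T(\Theta(C'))$. ∎

For the converse of Theorem 3.1, we introduce two assumptions.

**(G)** There is $\gamma\in\Theta$ such that $\lambda\gamma$ is $C$-valued for all $\lambda\ge0$, and $G(\gamma)$ is continuous, a.s. not constant on any nondegenerate interval, and a local martingale under some $\mathrm Q\sim\mathrm P$.

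**(U)** If $\vartheta,\psi\in\Theta(C)$ and $G_T(\vartheta)=G_T(\psi)$, then $G(\vartheta)=G(\psi)$.

For example, take an Itô process model that has an equivalent local martingale measure with square-integrable density. Then (U) holds by (3.6). Condition (G) holds as soon as one asset with nonvanishing volatility may be bought in any amount.

The role of (G) is to provide almost instantaneous fair bets.

**Lemma 3.3.** *Assume (G). Let $p\in(0,1)$ and $t'\le T$, let $\tau\le t'$ be a stopping time, and let $z\in L^\infty(\mathcal F_\tau)$ vanish on $\{\tau=t'\}$. Then there are stopping times $\sigma_n\le t'$ decreasing to $\tau$, sets $F_n\in\mathcal F_{\sigma_n}$, and $\gamma^n\in\Theta(C)$ vanishing off $]\!]\tau,\sigma_n]\!]$, such that*

$$\|G_T(\gamma^n)-z(1_{F_n}-p)\|\to0,\qquad\mathrm E[f1_{F_n}]\to p\,\mathrm E[f1_{\{\tau<t'\}}]\quad\text{for all }f\in L^1 .$$

*Proof.* Let $s=1$ on $\{z\ge0\}$ and $s=-1$ elsewhere. Define

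$$\sigma_n=t'\wedge\inf\{t\ge\tau:nsG_{\tau,t}(\gamma)\notin(-p,1-p)\},\qquad g_n=nsG_{\tau,\sigma_n}(\gamma).$$

Put $F_n=\{g_n=1-p\}$ and $\gamma^n=n|z|\gamma1_{]\!]\tau,\sigma_n]\!]}$, so that $G_T(\gamma^n)=zg_n$. By (G), we have $\sigma_n\downarrow\tau$, $|g_n|\le1$, and $g_n-1_{F_n}+p1_{\{\tau<t'\}}\to0$ a.s.

It remains to show that $\mathrm E[fg_n]\to0$. Let $f'=f\,d\mathrm P/d\mathrm Q\in L^1(\mathrm Q)$. Since $\mathrm E_{\mathrm Q}[g_n\mid\mathcal F_\tau]=0$,

$$\mathrm E[fg_n]=\mathrm E_{\mathrm Q}\big[\big(\mathrm E_{\mathrm Q}[f'\mid\mathcal F_{\sigma_n}]-\mathrm E_{\mathrm Q}[f'\mid\mathcal F_\tau]\big)g_n\big].$$

This tends to $0$ by the right continuity of the filtration. ∎

**Theorem 3.2.** *Let $S\in\mathcal H^2_{\rm loc}$, and let $C\ni0$ be a predictable correspondence with closed convex values.*

(a) *Under (G), property (K) is equivalent to (L).*

(b) *Under (G), condition (R) is equivalent to the existence of a constant $K_0\ge1$ with*

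$$\|G(\vartheta)\|_{\mathcal H^2}^2\le K_0(1+\|G_T(\vartheta)\|^2)\qquad\text{for all }\vartheta\in\Theta(C). \tag{3.7}$$

(c) *Under (U), if $G_T(\Theta(C))$ is closed, then $\Pi C$ is closed and (3.7) holds for some $K_0$.*

*Consequently, under (G) and (U), the set $G_T(\Theta(C))$ is closed in $L^2$ if and only if $\Pi C$ is closed and (R) holds.*

*Proof.* (a) One implication is Proposition 3.1. Suppose that (L) fails, and let $\tau_n,\Gamma_n,\psi^n$ satisfy (2.1) with $2^n$ in place of $n$.

Apply Lemma 3.3 with $\tau=\tau_n$, $t'=T$, $p=2^{-n}$ and $z=s2^n1_{\Gamma_n}$. For a term $(\sigma,F,\gamma')$ of the resulting sequence, put $\vartheta^n=\gamma'+1_F\psi^n1_{]\!]\sigma,T]\!]}$. Up to an error that tends to $0$ in $L^2$ along that sequence,

$$G_T(\vartheta^n)=-s1_{\Gamma_n}+1_F\big(z+G_{\tau_n,T}(\psi^n)\big).$$

Moreover, $\mathrm P_B[\vartheta^n\ne0]\le\mathrm E[B_\sigma-B_{\tau_n}]+\mathrm P[F]$. A sufficiently late term therefore gives

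$$\|G_T(\vartheta^n)+s1_{\Gamma_n}\|\le2^{1-n},\qquad\mathrm P_B[\vartheta^n\ne0]\le2^{1-n}.$$

Suppose that forward convex combinations satisfy $G(\bar\vartheta^n)\to X$ in $\mathcal S$. The predictable sets $E_m=\bigcup_{n\ge m}\{\vartheta^n\ne0\}$ decrease to a $\mathrm P_B$-null set $E_\infty$. Let $h_m=1-1_{E_m\setminus E_\infty}$. Then $\int h_m\,dG(\bar\vartheta^n)=0$ for $n\ge m$, so $\int h_m\,dX=0$. Since $h_m\uparrow1$, we get $X=0$.

On the other hand, $(G_T(\bar\vartheta^n))$ is bounded in $L^2$ and $|\mathrm E[G_T(\bar\vartheta^n)]|\ge\alpha-2^{1-n}$. This is a contradiction, so (K) fails.

(b) One implication is Proposition 3.2. Assume (3.7), put $p=1/(16K_0)$, and define

$$\zeta=\operatorname*{ess\,sup}_{x\in\mathbb R,\ t<T}\ |x|\,1_{\{w_t(x)\le p|x|\}} .$$

Then (1.2) holds with $\kappa=1/p$, and we must show that $\zeta\in L^2$. Take times $t_1<\dots<t_J<t_{J+1}=T$ and variables $y_i\in L^\infty(\mathcal F_{t_i})$ with $w_{t_i}(y_i)\le p|y_i|$. By Lemma 2.2(a), every finite maximum from the family defining $\zeta$ has the form $\max_i|y_i|$. So it suffices to bound $\mathrm E[\max_iy_i^2]$ in terms of $K_0$.

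Starting from $\vartheta^0=0$, we construct $\vartheta^1,\dots,\vartheta^J\in\Theta(C)$. Given $\vartheta^{i-1}$, write

$$w=w_{t_i},\qquad\xi=G_{t_i}(\vartheta^{i-1}),\qquad z_i=y_i1_{\{|\xi|\le p|y_i|\}} .$$

On $\{z_i\ne0\}$, Lemma 2.2(a) gives

$$w(\xi)\le p|z_i|,\qquad w(\xi+(1-p)z_i)\le2p|z_i|,\qquad w(\xi-pz_i)\le w(\xi)+p|z_i| .$$

Since $p\le\frac14$, it follows that

$$p\,w(\xi+(1-p)z_i)^2+(1-p)\,w(\xi-pz_i)^2\le w(\xi)^2+4p^2z_i^2. \tag{3.8}$$

On $\{z_i=0\}$, this holds with equality.

By Lemma 2.2(b), choose $\psi',\psi''\in\Theta(C)$ such that

$$f'=\xi+(1-p)z_i+G_{t_i,T}(\psi'),\qquad f''=\xi-pz_i+G_{t_i,T}(\psi'')$$

have second moments within $1/(2J)$ of the respective infima. Apply Lemma 3.3 with $\tau=t_i$, $t'=t_{i+1}$ and $z=z_i$. Let

$$\vartheta^i=\vartheta^{i-1}1_{[\![0,t_i]\!]}+\gamma^n+(1_{F_n}\psi'+1_{F_n^c}\psi'')1_{]\!]\sigma_n,T]\!]} .$$

As $n\to\infty$, we have $G_T(\vartheta^i)-1_{F_n}f'-1_{F_n^c}f''\to0$ in $L^2$. Consequently,

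$$\|G_T(\vartheta^i)\|^2\to p\|f'\|^2+(1-p)\|f''\|^2,\qquad\|G_{t_i,\sigma_n}(\vartheta^i)\|^2\to p(1-p)\|z_i\|^2 .$$

Fix a large $n$ and put $\varrho_i=\sigma_n$. By (3.8) and $\|w(\xi)\|\le\|G_T(\vartheta^{i-1})\|$, we obtain

$$\|G_T(\vartheta^i)\|^2\le\|G_T(\vartheta^{i-1})\|^2+4p^2\|z_i\|^2+\frac1J,\qquad\|G_{t_i,\varrho_i}(\vartheta^i)\|^2\ge\frac p2\|z_i\|^2-\frac1J .$$

Let $X=G(\vartheta^J)$ and $\Sigma=\sum_i\|z_i\|^2$. The process $X$ agrees with $G(\vartheta^i)$ up to time $t_{i+1}$, and the intervals $]\!]t_i,\varrho_i]\!]$ are disjoint. Hence

$$\frac p2\Sigma-1\le\sum_i\|X_{\varrho_i}-X_{t_i}\|^2\le\|X\|_{\mathcal H^2}^2\le K_0(2+4p^2\Sigma)=2K_0+\frac p4\Sigma .$$

So $\Sigma$ and $\|X\|_{\mathcal H^2}$ are bounded in terms of $K_0$. Finally, where $z_i\ne y_i$ we have $|y_i|<|X_{t_i}|/p$. Thus $\mathrm E[\max_iy_i^2]\le\Sigma+\|X^*\|^2/p^2$, which is the required bound.

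(c) Let $\mathcal X=G(\Theta(C))$. We first show that $\Pi C$ is closed. Take a Castaing representation $(\chi^j)$ of $C$ and a predictable $h$ with $0<h\le1$ and $\int h\,dS^i\in\mathcal H^2$ for all $i$. Then

$$\varphi=h\sum_j2^{-j}\frac{\chi^j}{1+|\chi^j|}\in\Theta(C).$$

This is a countable convex combination of $0$ and the $\chi^j$ in which every $\chi^j$ has positive weight. A linear functional whose maximum over $C$ is attained at $\varphi$ is therefore constant on $C$. So $\varphi$ lies in the relative interior of $C$.

Suppose that $G(\psi^n)\to G(\bar\vartheta)$ in $\mathcal H^2$, with $\psi^n\in\Theta(C)$ and $\bar\vartheta\in\Theta$. Along a subsequence, $\Pi\psi^n\to\Pi\bar\vartheta$ $\mathrm P_B$-a.e. By [18, Theorems 6.1 and 6.6], $\Pi(\varphi+\bar\vartheta)/2\in\Pi C$ a.e. Measurable selection gives $G(\varphi+\bar\vartheta)/2\in\mathcal X$.

By closedness, $G_T(\bar\vartheta)=G_T(\vartheta)$ for some $\vartheta\in\Theta(C)$. Now (U) yields $G(\varphi+\bar\vartheta)/2=G(\varphi+\vartheta)/2$, so $G(\bar\vartheta)\in\mathcal X$. By Proposition 2.1(b), $\Pi C$ is closed. By Proposition 2.1(a), $\mathcal X$ is closed in $\mathcal H^2$.

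For (3.7) we use the Robinson–Ursescu theorem [17], [19] in the following form. If a continuous linear map between Banach spaces sends a closed convex set $\mathcal D\ni0$ onto a neighbourhood of $0$, it also sends $\{e\in\mathcal D:\|e\|\le1\}$ onto a neighbourhood of $0$.

Let $X^n\in\mathcal X$ with $\|X^n_T\|\le1$, and consider the closed convex set

$$\mathcal R=\Big\{(\beta,X)\in\ell^1\times\mathcal X:\ \beta\ge0,\ \sum_n\beta_n\le1,\ X_T=\sum_n\beta_nX_T^n\Big\}.$$

Because $G_T(\Theta(C))$ is closed, convex and contains $0$, every $\beta\ge0$ with $\sum_n\beta_n\le1$ occurs in $\mathcal R$. So the map $((\beta,X),(\beta',X'))\mapsto\beta-\beta'$ sends $\mathcal R\times\mathcal R$ onto a neighbourhood of $0$ in $\ell^1$.

Apply the theorem and consider small multiples of the unit vectors. There is $\varepsilon\in(0,1]$ such that, for every $n$, some $X,X'\in\mathcal X$ of norm at most $1$ satisfy $X_T=X'_T+\varepsilon X^n_T$. By (U), $X/2=(X'+\varepsilon X^n)/2$, and hence $\|X^n\|_{\mathcal H^2}\le2/\varepsilon$.

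The sequence $(X^n)$ was arbitrary, so $\{X\in\mathcal X:\|X_T\|\le1\}$ is bounded in $\mathcal H^2$. Dividing a general $X\in\mathcal X$ by $1+\|X_T\|$ gives (3.7).

The final assertion combines (b), (c) and Theorem 3.1(b). ∎

**Remark 3.1.** The final equivalence needs both assumptions.

- Let $S=1_{[\![T]\!]}$ in the trivial filtration, with $C=\mathbb R$. Then (U) holds and $G_T(\Theta)=\mathbb R$ is closed, but (L) fails.
- Let $S_t=(W_t,t)$ in the filtration of a Brownian motion $W$, with $C=\mathbb R^2$. Then (G) holds and $G_T(\Theta)=L^2$, but again (L) fails.

In particular, we do not claim that (R) is necessary when $C$ is bounded. Also, under (G), condition (L) is necessary for (K), but not for the closedness of $G_T(\overline\Theta(C))$ alone.

Condition (R) can be checked from the coefficients of the model. The following criterion is a constrained version of the bounded mean-variance tradeoff used in [15].

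**Proposition 3.3.** *Suppose that there are predictable $\lambda,r\ge0$ such that, $\mathrm P_B$-a.e.,*

$$|a^\top\theta|\le\lambda\,(\theta^\top c\,\theta)^{1/2}+r\qquad\text{for all }\theta\in C .$$

*If $\int_0^T\lambda^2dB\le k$ for a constant $k$, and $V:=\int_0^Tr\,dB\in L^p$ for some $p>2$, then (R) holds.*

*Proof.* Fix $t$ and $\vartheta\in\Theta(C)$, and let $q=\vartheta^\top c\vartheta$. Truncating at $\pm\lambda\sqrt q$, write $a^\top\vartheta=\beta q+r'$ with $\beta^2q\le\lambda^2$ and $|r'|\le r$.

Let $N=-\int1_{(t,T]}\beta\vartheta\,dM$ and $Z=\mathcal E(N)$. Then $\langle N\rangle_T\le k$, and $Z^2/\mathcal E(\langle N\rangle)$ is a nonnegative local martingale. So $Z$ is a square-integrable martingale with $\|Z_T\|_t^2\le e^k$. After time $t$ we have $\vartheta^\top b^Z=Z_-r'$, and Lemma 2.1 gives

$$x=\mathrm E\Big[Z_T\Big(x+G_{t,T}(\vartheta)-\int_t^Tr'\,dB\Big)\,\Big|\,\mathcal F_t\Big].$$

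Thus (1.2) holds with $\kappa=e^{k/2}$ and $\zeta=\kappa\sup_t\|V\|_t$. Doob's inequality in $L^{p/2}$ gives $\zeta\in L^p$. ∎

**Example 3.1** (*Two shares with the same risk and different drifts*). Let $W$ be a Brownian motion and let $\mu>0$ be $\mathcal F_0$-measurable. Put $S^1_t=W_t$ and $S^2_t=W_t+\mu t$, and limit short sales by $C=[-m,\infty)^2$ with a constant $m\ge0$.

Since $S^2_t-S^1_t=\mu t$, the structure condition and the unconstrained law of one price both fail. So the results of [2], [6] and [7] do not apply, even for the cone obtained when $m=0$.

However, $\Pi$ is the identity, and $|\theta^2|\le|\theta^1+\theta^2|+m$ on $C$. Proposition 3.3 gives (R) if $\mu$ is bounded. Applied on each set $\{\mu\le k\}$, it gives (L) for every $\mu$.

**Example 3.2** (*An exact integrability threshold*). Let $(W^1,W^2)$ be a two-dimensional Brownian motion, and let $\mu,m\ge0$ be finite and $\mathcal F_0$-measurable. Put $S_t=(W^1_t+\mu t,\,W^2_t)$ and $C=[-m,m]\times\mathbb R$. Then

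$$G_T(\Theta(C))\text{ is closed}\iff m\mu1_{\{\mu>k\}}\in L^2\text{ for some constant }k .$$

Indeed, $\Pi$ is the identity and (G) holds with $\gamma=(0,1)$. On each set $\{\mu\le k\}$, Proposition 3.3 gives (1.2) for all $\vartheta\in\Theta$, with $\kappa=e^{k^2T/2}$ and $\zeta=0$. So (U) holds, and closedness is equivalent to (R).

On $\{\mu>k\}$, taking conditional expectations gives (1.2) with $\kappa=1$ and $\zeta=m\mu T$. This proves sufficiency. Conversely, apply Lemma 2.2(c) at time $0$ to the capital $m\mu T$ and the strategy $(-m,0)$, on the sets $\{m+\mu\le n\}$. This gives $m\mu T\le\kappa m\sqrt T+\zeta$. Hence $m\mu T\le2\zeta$ on $\{\mu>2\kappa/\sqrt T\}$.

The same test with $\zeta=0$ shows that the hypothesis of [6] forces $\mu$ to be bounded. The example also shows that the recession cone of $C$ does not determine closedness.

## 4. Existence of a solution

**Theorem 4.1.** (a) *Assume (L) and that $\Pi C$ is closed. For every $H\in L^2$, problem (1.1) has a solution in $\overline\Theta(C)$, both for fixed $x$ and when $x\in\mathbb R$ is optimised too. For fixed $x$, every minimising sequence in $\Theta(C)$ has forward convex combinations whose gains processes converge in $\mathcal S$ to that of a solution.*

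(b) *If (R) holds and $\Pi C$ is closed, the solutions can be found in $\Theta(C)$.*

(c) *Assume (G) and fix $x$. Suppose that for every $H\in L^2$, problem (1.1) over $\Theta(C)$ has a solution and all solutions share one gains process. Then (R) holds and $\Pi C$ is closed.*

*Proof.* The existence statements follow by projecting onto the closed convex sets of Theorem 3.1. By the parallelogram law, the terminal gains of a minimising sequence converge in $L^2$ to the projection. The proof of Theorem 3.1(a) then gives the convergence statement.

In (c), solvability for all $H$ implies that $G_T(\Theta(C))$ is closed. Uniqueness for attainable $H$ is (U). So Theorem 3.2 applies. ∎

## 5. Convex duality

We now show that the duality of [6] persists under (L). Fix $H\in L^2$, let $\mathcal G$ be the closure of $G_T(\Theta(C))$, and let $\delta(h|\mathcal G)=\sup_{g\in\mathcal G}\mathrm E[hg]$. The primal value function, the dual objective and the dual value function are

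$$u(x)=\sup_{g\in\mathcal G}\big(-\tfrac12\|x+g-H\|^2\big),\qquad\Psi(h)=\mathrm E\big[\tfrac12h^2-hH\big]+\delta(h|\mathcal G),\qquad v(y)=\inf_{h\in L^2,\ \mathrm E[h]=y}\Psi(h).$$

### 5.1. Duality for static variables

The static result in [6] assumes a signed martingale measure for the linear span of $\mathcal G$. None exists in Example 3.1 with constant $\mu$, so we argue directly. Let $\hat g(x)$ be the projection of $H-x$ on $\mathcal G$, and put $\hat h(x)=H-x-\hat g(x)$.

**Proposition 5.1.** *Assume (L).*

(a) *The function $u$ is concave and continuously differentiable, and $u'(x)=\mathrm E[\hat h(x)]$ takes every real value.*

(b) *For $y=u'(x)$, the infimum defining $v(y)$ is attained exactly at $\hat h(x)$. The function $v$ is finite and strictly convex, and*

$$u(x)=\min_{y}\,\{v(y)+xy\},\qquad v(y)=\max_x\,\{u(x)-xy\}.$$

(c) *If no two elements of $\mathcal G$ differ by a nonzero constant, then $u$ is strictly concave and $v$ is continuously differentiable.*

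*Proof.* For $g\in\mathcal G$ and $h\in L^2$,

$$\Psi(h)+x\mathrm E[h]+\tfrac12\|H-x-g\|^2=\tfrac12\|h-(H-x-g)\|^2+\big(\delta(h|\mathcal G)-\mathrm E[hg]\big).$$

Both terms on the right are nonnegative. The variational inequality for the projection reads

$$\mathrm E[\hat h(x)\hat g(x)]=\delta(\hat h(x)|\mathcal G). \tag{5.1}$$

Taking $g=\hat g(x)$, we see that $u(x)=\min_h\{\Psi(h)+x\mathrm E[h]\}$, with the unique minimiser $\hat h(x)$. So $u$ is concave with supergradient $\mathrm E[\hat h(x)]$. This supergradient is continuous in $x$, because projections are continuous. Hence $u$ is continuously differentiable.

Choose $k$ with $\alpha:=\mathrm P[\kappa\le k,\ \zeta\le k]^{1/2}>0$. Then (1.2) at $t=0$ gives $\|x+g\|\ge\alpha(|x|-k)/k$ for all $g\in\mathcal G$. Thus $u(x)/|x|\to-\infty$ as $|x|\to\infty$, and $u'$ is onto. This proves (a).

For $y=u'(x)$, the variable $\hat h(x)$ is the unique minimiser of $\Psi$ on $\{\mathrm E[h]=y\}$, and $v(y)=u(x)-xy$. Both conjugacy relations follow. Attainment and the strict convexity of $\Psi$ make $v$ strictly convex. This proves (b).

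If $u'(x_1)=u'(x_2)$, then $\hat h(x_1)=\hat h(x_2)$ by (b), so $\hat g(x_1)-\hat g(x_2)=x_2-x_1$. Under the assumption in (c), $u'$ is therefore a continuous bijection, and $v'=-(u')^{-1}$. ∎

The assumption in (c) holds if $(S,\mathbb R^d)$ satisfies (L). Without it, strict concavity can fail: for $S_t=t$, $C=[-1,1]$ and $H=0$, one has $u(x)=-\frac12((|x|-T)^+)^2$.

### 5.2. Duality for dynamic variables

We identify $h\in L^2$ with the martingale $Z$ whose terminal value is $h$. For $b\in\mathbb R^d$, let $\delta(b|C)=\sup_{\theta\in C}\theta^\top b$. The next lemma is [6, Lemma 5.4] without the structure condition.

**Lemma 5.1.** *For every square-integrable martingale $Z$,*

$$\delta(Z_T|\mathcal G)=\mathrm E\int_0^T\delta(b^Z|C)\,dB .$$

*Proof.* Lemma 2.1 gives "$\le$". For the converse, let $(\chi^j)$ be a Castaing representation of $C$, and let $(\tau_n)$ localise $S$ in $\mathcal H^2$. Let $\vartheta^n$ be a predictable pointwise maximiser of $\theta^\top b^Z$ among $0$ and the vectors $\chi^j1_{\{|\chi^j|\le n\}}1_{[\![0,\tau_n]\!]}$, $j\le n$. Then $\vartheta^n\in\Theta(C)$ and $0\le(\vartheta^n)^\top b^Z\uparrow\delta(b^Z|C)$. Now use Lemma 2.1 and monotone convergence. ∎

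**Theorem 5.1.** *Assume (L) and that $\Pi C$ is closed. Let $x\in\mathbb R$ and $H\in L^2$.*

(a) *Among the square-integrable martingales $Z$ with $\mathrm E[Z_T]=u'(x)$, exactly one, $\hat Z$, minimises*

$$\mathrm E\Big[\tfrac12Z_T^2-Z_TH+\int_0^T\delta(b^Z|C)\,dB\Big].$$

*The minimum is $u(x)-xu'(x)$. Every solution $\hat\vartheta\in\overline\Theta(C)$ of (1.1) satisfies $x+G_T(\hat\vartheta)=H-\hat Z_T$.*

(b) *For every solution $\hat\vartheta$, the process*

$$Y=(x+G(\hat\vartheta))\hat Z-\int\delta(b^{\hat Z}|C)\,dB$$

*is a martingale, and $\hat\vartheta^\top b^{\hat Z}=\delta(b^{\hat Z}|C)$ holds $\mathrm P_B$-a.e.*

*Proof.* Part (a) combines Theorem 3.1(a), Proposition 5.1 and Lemma 5.1.

For (b), write $b=b^{\hat Z}$, and let $\vartheta^n\in\Theta(C)$ approximate $\hat\vartheta$ as in the definition of admissibility. By Lemmas 2.1 and 5.1 and by (5.1),

$$\mathrm E\int_0^T\big|\delta(b|C)-(\vartheta^n)^\top b\big|\,dB=\mathrm E\big[\hat Z_T\big(G_T(\hat\vartheta)-G_T(\vartheta^n)\big)\big]\to0 .$$

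So the martingales $Y^n=(x+G(\vartheta^n))\hat Z-\int(\vartheta^n)^\top b\,dB$ satisfy $Y^n_T\to Y_T$ in $L^1$ and $Y_t^n\to Y_t$ in probability for each $t$. Hence $Y$ is a martingale.

Let $h=1_{\{|\hat\vartheta|\le n\}}1_{[\![0,\tau_n]\!]}$, with $\tau_n$ as in the proof of Lemma 5.1, so that $h\hat\vartheta\in\Theta$. By the product rule and Lemma 2.1, the local martingale $\int h\,dY$ differs from $\int h(\hat\vartheta^\top b-\delta(b|C))\,dB$ by a local martingale. The latter integral is predictable and of finite variation, so it vanishes. Now let $n\to\infty$. ∎

### 5.3. Related work

The closest papers are [6] and [7]. The framework, the condition on $\Pi C$ and the form of the dual problem come from [5] and [6]. The admissible class comes from [3] and [7]. Under the hypotheses of [6], Corollary 3.1 gives back its Theorem 3.1, and our Sections 4 and 5 give back its Theorem 5.2. For convex constraints, Theorem 3.1(a) extends [7, Theorem 2.16]. That result also covers nonconvex constraints, for which we do not remove the unconstrained law of one price. For $C=\mathbb R^d$, the closedness under (L) is due to Černý and Czichowsky [2], whose formulation of the law of one price is the model for Proposition 2.2.

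Without constraints, Delbaen et al. [9] characterised the closedness of $G_T(\Theta)$ by a reverse Hölder inequality, for continuous $S$ having an equivalent local martingale measure with square-integrable density. Theorem 3.2 is a counterpart for convex constraints satisfying (G) and (U).

Proposition 3.2 extends the norm inequalities for $\mathcal E$-martingales of Choulli, Krawczyk and Stricker [4]. Its division into a maximal inequality and a drift inequality follows [4] and [9]. Stopping at geometrically growing levels and summing distribution inequalities are classical devices; see [1]. What replaces the density process here is the comparison of $\vartheta$ with $(1-\varepsilon)\vartheta$ in (3.5), together with Lemma 3.1.

The use of convex combinations to obtain convergence in the semimartingale topology goes back to Delbaen and Schachermayer [8]. The process $\int\rho\,d\tilde B$ in Proposition 3.1 resembles the upper variation process of Föllmer and Kramkov [11], with a quadratic penalty added.

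For increasing utilities, Karatzas and Kardaras [12] and Larsen and Žitković [14] impose absence of arbitrage only on the constrained market. Their arguments rely on lower bounds for wealth and on monotone preferences, neither of which is available for (1.1).

For Itô models, quadratic duality under convex constraints was developed by Labbé and Heunis [13] in a market that is complete without the constraints. Zhang and Li [20] allow degenerate volatility and obtain existence for bounded box constraints by weak compactness. They point out that bounded coefficients alone do not ensure attainment over unbounded sets of strategies. Proposition 3.3 gives a sufficient condition that allows both degenerate volatility and unbounded constraint sets.
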